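# Large deviations of the cross-validation estimator for empirical risk minimizers under margin conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cornec (2010) proved that cross-validation consistently estimates the generalization error of an empirical risk minimizer, even when the test sample has bounded size. For small test samples, his bound on the probability of an error $\varepsilon$ decreases only polynomially in the sample size $n$. Ties between distant optimal classifiers make this unavoidable in general. We determine how far the bound improves under the usual conditions that exclude such ties.

We consider classes of VC dimension $V$, a fixed tie-breaking order, and any symmetric cross-validation procedure with test size $m$. If $m\varepsilon<V$, the worst-case probability under Massart's noise condition is $\exp(-\Theta(\sqrt{n\ln n}))$. We also find the exact orders under Tsybakov's and Bernstein's conditions, which turn out to differ. If $m\varepsilon>V$, the probability is $\exp(-\Theta(n))$ in all these cases. Even without noise, leave-one-out cross-validation is not exponentially concentrated: for $V\ge2$, its worst-case tail is $\exp(-\Theta(n/\ln n))$.

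## 1. Introduction and motivation

In binary classification, we observe a learning sample $\mathcal D_n=(X_i,Y_i)_{i\le n}$ of independent copies of a pair $(X,Y)\in\mathcal X\times\{0,1\}$. The risk of a classifier $\phi$ is $R(\phi)=\Pr(\phi(X)\ne Y)$. Given a class $\mathcal C$, empirical risk minimization selects a classifier $\phi_n\in\mathcal C$ with the fewest errors on the sample. Its generalization error $\widetilde R_n=R(\phi_n)$ is unknown. Two standard estimates of it are the training error $\widehat R_n$ and the cross-validation estimator $\widehat R_{CV}$.

Suppose that $\mathcal C$ has VC dimension at most $V$. The training error then misses $\widetilde R_n$ by a fixed amount $\varepsilon$ with probability at most $e^{-cn}$. For cross-validation with small test samples, the bound of Cornec (2010) contains an additional term of order
$$\frac1\varepsilon\sqrt{\frac{V\ln n}{n}} .$$
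He also shows that $k$-fold cross-validation recovers an exponential bound once the test size exceeds a number that does not depend on $n$.

Some polynomial term is necessary. Take the two constant classifiers, and let the labels be fair coins. For even $n$, the two classifiers tie with probability of order $n^{-1/2}$. The leave-one-out estimate is then $1$, whereas $\widetilde R_n=1/2$.

This example needs two distant classifiers of minimal risk, which any margin condition excludes. So we ask: *under a margin condition, does cross-validation concentrate as well as the training error? If it does not, what is its tail, and how large must the test sample be to restore an exponential bound?*

Our **main result** answers these questions. Fix $V$, the test size $m$ and $\varepsilon\in(0,1)$, and break ties by a fixed order on $\mathcal C$. For every symmetric cross-validation procedure,
$$\sup\Pr\big(|\widehat R_{CV}-\widetilde R_n|\ge\varepsilon\big)=e^{-I_n},$$
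where the supremum is over classes and distributions, and $I_n$ has the following exact order.

| Condition | Small test sample, $m\varepsilon<V$ | Large test sample, $m\varepsilon>V$ |
|---|---|---|
| Bernstein, exponent $\beta\in(0,1]$ | $(n/\ln n)^{\beta/2}\,\ln n$ | $n$ |
| Tsybakov, exponent $\beta\in(0,1]$ | $(n/\ln n)^{1/(3-\beta)}\,\ln n$ | $n$ |
| Massart (Tsybakov with $\beta=1$) | $\sqrt{n\ln n}$ | $n$ |
| Realizable | $n/\ln n$, if $V\ge2$ and $m\varepsilon<1$ | $n$ |

The rate $\sqrt{n\ln n}$ comes from a simple mechanism. Take $1/\delta$ classifiers, each within distance of order $\delta$ of the optimal one. Let them share one region, and let them err on disjoint regions that together cover almost all the space. A single fluctuation on the shared region, of probability $e^{-Cn\delta}$, makes all of them beat the optimal classifier. They all tie with probability $e^{-C(\ln n)/\delta}$. Almost every observation is then misclassified when it is left out. Balancing the two costs gives $\sqrt{n\ln n}$. The harder part is to prove that nothing worse can happen.

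Compared with earlier bounds, the result has three new features.

- Under a margin condition, the polynomial term can be replaced by a stretched exponential one. Examples match the exponent, including its logarithmic factor.
- The transition to exponential concentration occurs exactly at test size $V/\varepsilon$, for every symmetric procedure.
- The conditions of Bernstein and Tsybakov give the same classical bound on the excess risk, but different tails for cross-validation.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 contains the results. The lemmas are proved in the appendices.

## 2. Short review of the literature

Holden (1996) obtained finite-sample bounds for leave-one-out cross-validation in the realizable case. Kearns and Ron (1999) proved sanity-check bounds for empirical risk minimizers without that assumption. They also showed that a polynomial dependence on the confidence level cannot be avoided in general. Cornec (2010) extended the upper bounds to all symmetric procedures, and Aghbalou et al. (2022) extended his bounds to risks conditional on a rare event. Nachum, Urbanke and Weinberger (2025, 2026) use the two constant classifiers to bound the mean squared error of $k$-fold cross-validation from below.

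Exponential inequalities are known under stability or smoothness assumptions (Bousquet and Elisseeff, 2002; Abou-Moustafa and Szepesvári, 2017; Avelin and Viitasaari, 2022). They do not give exponential tails for minimizers of the classification error over a general VC class.

The closest earlier result concerns a fixed *finite* class. Empirical risk minimization is then stable with exponentially high probability if the risk minimizer is unique (Kutin and Niyogi, 2002), and only with polynomially high probability otherwise (Rubinstein and Simma, 2010). For infinite classes, the quantitative forms of uniqueness are the margin conditions of Tsybakov (2004), Massart and Nédélec (2006) and Bartlett and Mendelson (2006). To our knowledge, the intermediate rates found here have not appeared before.

Our upper bounds reduce the problem to a bound on the sensitivity of a subset of the discrete cube. The satisfiability coding lemma of Paturi, Pudlák and Zane (1999) gives such bounds for formulas of bounded width; see also Gopalan et al. (2016, Section 3). That lemma would lose a logarithmic factor in our exponents. Lemma 4.3(a) recovers this factor for sets defined by few linear inequalities.

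## 3. Notations and definitions

The class $\mathcal C$ is a finite or countable list of measurable classifiers, of VC dimension at most $V\ge1$. We write $g\prec f$ if $g$ is listed before $f$. Put
$$L_i(\phi)=\mathbf 1\{\phi(X_i)\ne Y_i\},\qquad \widehat R_n(\phi)=\frac1n\sum_{i=1}^nL_i(\phi).$$

**Definition 3.1 (Empirical risk minimizer).** For $J\subset\{1,\dots,n\}$, let $\phi_{-J}$ be the first member of $\mathcal C$ that minimizes $\sum_{i\notin J}L_i(\phi)$. We write $\phi_n=\phi_{-\emptyset}$, $\widetilde R_n=R(\phi_n)$ and $\widehat R_n=\widehat R_n(\phi_n)$.

**Definition 3.2 (Cross-validation estimator).** A *symmetric procedure with test size $m$* is a random set $T$ of $m$ indices, independent of $\mathcal D_n$, such that $\Pr(i\in T)=m/n$ for every $i$. Its estimator is
$$\widehat R_{CV}=\mathbb E_T\,\frac1m\sum_{i\in T}L_i(\phi_{-T}).$$

These are Cornec's symmetric procedures, with $m=np_n$ in his notation. Examples are leave-one-out, leave-$m$-out, and $k$-fold cross-validation with $k=n/m$.

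**Definition 3.3 (Pivotal observations).** Observation $i$ is *pivotal* if $\phi_{-\{i\}}\ne\phi_n$. The number of pivotal observations in $\mathcal D_n$ is denoted by $\mathrm{Piv}_n$.

## 4. Results

### 4.1 Hypotheses

Fix $A>1$ and $\beta\in(0,1]$. For a distinguished classifier $\phi^*\in\mathcal C$, write
$$\mathcal E(\phi)=R(\phi)-R(\phi^*),\qquad d(\phi)=\Pr(\phi(X)\ne\phi^*(X)),$$
and consider the inequality
$$\mathcal E(\phi)\ge\big(d(\phi)/A\big)^{1/\beta}.\tag{1}$$
We use three hypotheses, listed from weakest to strongest.

- $\mathcal H_{\rm Ber}$ (Bernstein): (1) holds for every $\phi\in\mathcal C$.
- $\mathcal H_{\rm Tsy}$ (Tsybakov): (1) holds for every measurable classifier $\phi$.
- $\mathcal H_{\rm real}$ (realizable): $R(\phi^*)=0$.

Let $\eta(x)=\Pr(Y=1\mid X=x)$. Under $\mathcal H_{\rm Tsy}$, the classifier $\phi^*$ is a Bayes classifier, so
$$\mathcal E(\phi)=\mathbb E\big[\,|2\eta(X)-1|\;\mathbf 1\{\phi(X)\ne\phi^*(X)\}\big].$$
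For $\beta=1$, this hypothesis is Massart's condition $|2\eta(X)-1|\ge1/A$.

Given a symmetric procedure and a hypothesis $\mathcal H$, define
$$I_n(\mathcal H)=-\ln\sup\Pr\big(|\widehat R_{CV}-\widetilde R_n|\ge\varepsilon\big).$$
The supremum runs over the classes and distributions that satisfy $\mathcal H$.

Throughout, $\varepsilon\in(0,1)$. The positive constants $c,C$ may change from line to line, and all statements hold for $n\ge n_0$. The numbers $c,C,n_0$ depend only on $V,m,\varepsilon,A,\beta$. The symbol $\asymp$ denotes equality up to such constants.

We use a scale $\delta$ and a rate $x_n=(\ln n)/\delta$, given by
$$\begin{aligned}
\mathcal H_{\rm Ber}:&\quad \delta=(\ln n/n)^{\beta/2}, &x_n&=n\delta^{2/\beta-1},\\
\mathcal H_{\rm Tsy}:&\quad \delta=(\ln n/n)^{1/(3-\beta)}, &x_n&=n\delta^{2-\beta}.
\end{aligned}\tag{2}$$

Two known facts hold without any margin condition:
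$$\widehat R_{CV}\ge\widehat R_n,\qquad \Pr\big(|\widehat R_n-\widetilde R_n|\ge\varepsilon/2\big)\le e^{-cn}.\tag{3}$$
The second is the Vapnik–Chervonenkis inequality. The first is Lemma 4.2 of Cornec (2010). Indeed, $\phi_n$ is at least as good as $\phi_{-T}$ on the whole sample and no better outside $T$. It is therefore at least as good on $T$, and averaging over $T$ gives the claim.

By (3), only overestimation by $\widehat R_{CV}$ needs to be studied.

### 4.2 Cross-validation with large test samples

**Proposition 4.1 (Large test sample).** *If $m\varepsilon>V$, then $I_n\asymp n$ under each of the three hypotheses.*

We need two lemmas. The first is a standard localization bound.

**Lemma 4.1.** *Assume $\mathcal H_{\rm Ber}$, and let $(\ln n)^2/n\le\tau\le1$. With probability at least $1-e^{-n\tau/5}$,*
$$\mathcal E(\phi_{-J})\le16A\,\tau^{1/(2-\beta)}\quad\text{for all }J\text{ with }|J|\le m.$$

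The second says that a classifier close to $\phi^*$ can rarely differ from it on more than $V$ test points. Define
$$\Psi_\rho(x_1,\dots,x_m)=\max_{\phi\in\mathcal C:\ d(\phi)\le\rho}\#\{i:\phi(x_i)\ne\phi^*(x_i)\}.$$

**Lemma 4.2.** *For every $\gamma>0$ there is $\rho>0$, depending only on $V,m,\gamma$, such that $\mathbb E\,\Psi_\rho(X_1,\dots,X_m)\le V+\gamma$.*

**Proof of Proposition 4.1.** Assume $\mathcal H_{\rm Ber}$. Put $\gamma=(\varepsilon-V/m)/4$ and take $\rho$ from Lemma 4.2. Apply Lemma 4.1 with a small constant $\tau$, together with (1). Outside an event of probability $e^{-cn}$, every $\phi_{-T}$ satisfies $d(\phi_{-T})\le\rho$. In that case,
$$\widehat R_{CV}-\widetilde R_n\le\widehat R_n(\phi^*)-R(\phi^*)+\frac1m\,\mathbb E_T\Psi_\rho\big((X_i)_{i\in T}\big).$$
The right side has mean at most $V/m+\gamma$. By symmetry of the procedure, changing one observation changes it by at most $2/n$. McDiarmid's inequality shows that it reaches $\varepsilon$ with probability at most $e^{-cn}$. With (3), this gives $I_n\ge cn$.

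Conversely, let $Y=0$ and $\Pr(X\in G)=\varepsilon$. Let $\mathcal C$ consist of $\mathbf 1_G$ followed by the zero classifier. The sample misses $G$ with probability $(1-\varepsilon)^n$, and then $\widehat R_{CV}=0$ and $\widetilde R_n=\varepsilon$. This example is realizable, so $I_n\le Cn$ under all three hypotheses. $\square$

### 4.3 Cross-validation with small test samples: lower bounds

**Proposition 4.2 (Small test sample, lower bound).** *Let $m\varepsilon<V$. For each of $\mathcal H_{\rm Ber}$ and $\mathcal H_{\rm Tsy}$, there are a class and a distribution satisfying that hypothesis such that*
$$\Pr\big(\widehat R_{CV}-\widetilde R_n\ge\varepsilon\big)\ge e^{-Cx_n}.$$
*The same example works for every symmetric procedure and every way of breaking ties.*

**Proof.** Put $r=\lceil n\delta\rceil$. The space $\mathcal X$ consists of $B$ *petals* $1,\dots,B$, a *core* $\star$, and a spare point $\circ$. Each petal has mass $r/n$, and $Y=0$ outside the core. Below, $B\le1/\delta$ will be chosen so that $Br/n\to1$.

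The class consists of $\phi^*=0$ and the classifiers
$$g_J=\mathbf 1_{\{\star\}\cup J},\qquad J\subset\{1,\dots,B\},\quad|J|=V.$$
A shattered set cannot contain $\circ$, or $V+1$ petals, or the core together with a petal. So the VC dimension is at most $V$.

Let $N_y$ count the observations equal to $(\star,y)$. Consider the event
$$\Omega=\{\text{every petal occurs exactly }r\text{ times, and }N_1-N_0>Vr+m\}.$$
On $\Omega$, the classifier $\phi^*$ makes $N_1$ errors and every $g_J$ makes $N_0+Vr$. Hence $\phi^*$ is never selected, even after $m$ deletions. In particular,
$$\widetilde R_n\le\Pr(X=\star)+Vr/n\longrightarrow0.$$

All the $g_J$ tie on the full sample. Therefore $\phi_{-T}$ is a classifier $g_J$ whose petals contain as many test points as possible. If $h$ test points lie in petals, it misclassifies at least $\min(V,h)\ge h\min(1,V/m)$ of them. By symmetry, $\mathbb E_Th=mBr/n$. Thus, on $\Omega$,
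$$\widehat R_{CV}-\widetilde R_n\ge\min(1,V/m)-o(1)\ge\varepsilon .$$

It remains to complete the distribution $P$ and to bound $\Pr(\Omega)$. By the method of types (Section 5.2), any empirical distribution $Q$ that realizes $\Omega$ gives
$$\Pr(\Omega)\ge(n+1)^{-(B+3)}e^{-n\chi^2(Q,P)}.$$
Since $B\le1/\delta$, it suffices to arrange $n\chi^2(Q,P)\le Cx_n$.

*Tsybakov's condition.* Put
$$B=\Big\lfloor\frac{n-4(V+1)n\delta^\beta}{r}\Big\rfloor,\qquad a=1-\frac{Br}n,\qquad\gamma=A^{-1/\beta}a^{1/\beta-1}.$$
Then $a\asymp\delta^\beta$, $\gamma\asymp\delta^{1-\beta}$ and $\gamma\le1/A$. Give the core mass $a$, omit the spare point, and set $\eta(\star)=(1-\gamma)/2$.

To check (1), consider a classifier equal to $1$ on petals of total mass $q$. If it is $0$ on the core, then $\mathcal E=d=q$ and (1) holds. Otherwise, (1) reads
$$a\gamma+q-\big((a+q)/A\big)^{1/\beta}\ge0.$$
The left side is concave in $q$. It vanishes at $q=0$, and at $q=1-a$ it is at least $1-a-A^{-1/\beta}>0$. So (1) holds for all classifiers.

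Let $Q$ put $r$ observations on each petal and $na$ on the core, with $N_1=\lceil na/2\rceil+Vr$. This is possible because $na\ge2(V+1)r$. It realizes $\Omega$ because $N_1-N_0\ge2Vr$ and $r>m$. The core's label probabilities are bounded away from $0$, so
$$n\chi^2(Q,P)\le Cna\Big(\gamma+\frac r{na}\Big)^2\le Cn\delta^{2-\beta}=Cx_n .$$

*Bernstein's condition.* For $\beta=1$, the preceding example applies. For $\beta<1$, put
$$B=\lfloor n/r\rfloor-V-1,\qquad e_0=(2Vr/n)^{1/\beta}=o(\delta).$$
Give the core mass $Vr/n-e_0$ and label $1$. The spare point receives the remaining mass, which is at least $r/n$. Every $g_J$ has $\mathcal E(g_J)=e_0$ and $d(g_J)\le2Vr/n$, so (1) holds on $\mathcal C$.

Let $Q$ put $r$ observations on each petal, $Vr+m+1$ on the core, and the rest on the spare point. It differs from $P$ only at the last two points, by $e_0+(m+1)/n$. Both points have mass at least $\delta/2$. Hence
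$$n\chi^2(Q,P)\le\frac{Cn}{\delta}\big(\delta^{2/\beta}+n^{-2}\big)\le Cx_n.\qquad\square$$

### 4.4 Cross-validation with small test samples: upper bounds

**Proposition 4.3 (Small test sample, upper bound).** *Under $\mathcal H_{\rm Ber}$ or $\mathcal H_{\rm Tsy}$, with the corresponding rate $x_n$ from (2), every symmetric procedure satisfies*
$$\Pr\big(|\widehat R_{CV}-\widetilde R_n|\ge\varepsilon\big)\le e^{-cx_n}.$$

The main tool concerns subsets $\mathcal A$ of the cube $\{0,1\}^N$. A coordinate is *sensitive* at $\omega\in\mathcal A$ if flipping it gives a point outside $\mathcal A$. For an integer $s\ge1$, let $\mathcal A(s)$ be the set of points of $\mathcal A$ with at least $s$ sensitive coordinates.

**Lemma 4.3.** *There are absolute constants $c_0,w_0>0$ with the following property. Let $\mathcal A\subset\{0,1\}^N$ be defined by at most $M$ inequalities $\langle a,\omega\rangle\ge b$, where $M\ge1$, $a\in\{-1,0,1\}^N$ and $b\in\mathbb Z$. Give the cube the uniform distribution.*

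*(a) If each vector $a$ has at most $w$ nonzero entries, $w\ge w_0$ and $\ln M\le w^{1/4}$, then*
$$\Pr(\mathcal A(s))\le3\exp\Big(-c_0\,\frac sw\,\ln w\Big).$$

*(b) If each inequality has the form $\sum_{i\in G}\omega_i\ge1$, then*
$$\Pr(\mathcal A(s))\le2\exp\Big(-\frac{c_0\,s}{\ln(2M(N+1))}\Big).$$

In the setting of (a), the satisfiability coding lemma gives $2^{-s/w}$. The new point is the factor $\ln w$. Part (b), used in Section 4.5, is a bound of a known type, for which we include a short proof.

The next lemma reduces every symmetric procedure to pivotal observations.

**Lemma 4.4.** *For every $t>0$,*
$$\Pr(\widehat R_{CV}-\widehat R_n\ge t)\le e^{-nt^2/(32m^2)}+\sum_{j=0}^{m-1}n^j\,\Pr\Big(\mathrm{Piv}_{n-j}\ge\frac{t(n-j)}{2m}\Big).$$

**Proof of Proposition 4.3.** We have $x_n/\ln n\to\infty$, so polynomial factors can be absorbed into $e^{-cx_n}$. By (3) and Lemma 4.4, it suffices to prove, for every $\varepsilon\in(0,1)$, that
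$$\Pr(\mathrm{Piv}_n\ge\varepsilon n)\le e^{-cx_n}.\tag{4}$$

*First step: localization.* Put $\tau=x_n/n$, so that $\tau\le\delta$. Let
$$\mathcal C_0=\{\phi\in\mathcal C:\ \mathcal E(\phi)\le16A\tau^{1/(2-\beta)}\},$$
with the order inherited from $\mathcal C$. We claim that some set $W\subset\mathcal X$ satisfies
$$\Pr(X\notin W)\le\varepsilon/4,\qquad\Pr\big(X\in W,\ \phi(X)\ne\phi^*(X)\big)\le C\delta\quad(\phi\in\mathcal C_0).\tag{5}$$

Under $\mathcal H_{\rm Ber}$, we have $\tau^{1/(2-\beta)}=\delta^{1/\beta}$. Then (1) gives (5) with $W=\mathcal X$.

Under $\mathcal H_{\rm Tsy}$, we have $\tau^{1/(2-\beta)}=\delta$. Take $W=\{|2\eta-1|\ge\gamma\}$, where $A\gamma^\beta=\varepsilon/4$. Applying (1) to the classifier that differs from $\phi^*$ exactly outside $W$ gives the first bound in (5). The second probability in (5) is at most $\mathcal E(\phi)/\gamma\le C\delta$. This proves the claim.

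By Lemma 4.1 and Hoeffding's inequality, two things hold outside an event of probability $e^{-cx_n}$:

- the classifiers $\phi_n$ and $\phi_{-\{i\}}$ all lie in $\mathcal C_0$, so they are also the first minimizers over $\mathcal C_0$;
- at most $\varepsilon n/2$ observations lie outside $W$.

Let $s=\lceil\varepsilon n/2\rceil$. It remains to bound the probability $p$ that at least $s$ observations in $W$ are pivotal for minimization over $\mathcal C_0$.

*Second step: passage to the cube.* Draw $2n$ observations and an independent uniform vector $\omega\in\{0,1\}^{2n}$. Select the observations with $\omega_i=1$. Exactly $n$ are selected with probability at least $1/(2n+1)$. Conditionally on this event, they are distributed as $\mathcal D_n$.

Apply the relative deviation inequality (8) of Section 5.2 to the sets $W\cap\{\phi\ne\phi^*\}$, and use (5) and $\tau\le\delta$. Except with probability $e^{-cx_n}$, any two members of $\mathcal C_0$ differ on at most $w=\lceil Cn\delta\rceil$ of the observations lying in $W$. We may take $C\ge1$.

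Fix $2n$ observations with this property. Among classifiers that agree on all of them, only the first can ever be chosen, so we discard the others. By Sauer's lemma, at most $M=(2n+1)^V$ classifiers remain. A remaining classifier $f$ is chosen exactly when
$$\sum_{i=1}^{2n}\omega_i\big(L_i(g)-L_i(f)\big)\ge\mathbf 1\{g\prec f\}\quad\text{for all remaining }g.\tag{6}$$

*Third step: sensitivity.* Fix $f$, and fix the coordinates $\omega_i$ with $X_i\notin W$. On the other coordinates, (6) defines a set $\mathcal A$ by at most $M$ inequalities, each with at most $w$ nonzero coefficients. When $f$ is chosen, every pivotal observation in $W$ is a sensitive coordinate of $\mathcal A$.

Since $w\ge n\delta\ge\sqrt n$, Lemma 4.3(a) applies, and $(s/w)\ln w\ge cx_n$. Summing over $f$ gives
$$p\le(2n+1)\big(e^{-cx_n}+3Me^{-cx_n}\big).$$
This proves (4). $\square$

### 4.5 The realizable case

Without noise, no classifier can beat $\phi^*$ on the sample, so the construction of Section 4.3 is unavailable. Exponential concentration still fails, by a logarithmic factor.

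**Proposition 4.4 (Realizable case).** *We always have $I_n(\mathcal H_{\rm real})\ge cn/\ln n$. If $V\ge2$ and $m\varepsilon<1$, then also $I_n(\mathcal H_{\rm real})\le Cn/\ln n$.*

**Proof.** For the first claim, draw $2n$ observations and $\omega$ as above. Keep the first representative of each pattern of $\mathcal C$, so that at most $M=(2n+1)^V$ classifiers remain.

If $f$ is chosen, it makes no error on the selected observations, and
$$\sum_i\omega_iL_i(g)\ge1\quad\text{for every remaining }g\prec f.$$
Let $\mathcal A$ be defined by these inequalities. Deleting an observation leaves $f$ without error, so the choice changes only if one of the inequalities fails. Thus pivotal observations are sensitive coordinates. Lemma 4.3(b) gives
$$\Pr(\mathrm{Piv}_n\ge\varepsilon n)\le2(2n+1)Me^{-cn/\ln n}.$$
This holds for every $\varepsilon$, so (3) and Lemma 4.4 prove the first claim.

For the second claim we use a random class, in the spirit of the lower bound for $\varepsilon$-nets of Komlós, Pach and Woeginger (1992). Choose $K$ with $1-4e^{-K}\ge m\varepsilon$, and put
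$$N=\lceil n^{5/4}\rceil,\qquad p=\frac{\ln n}{4n},\qquad M=\Big\lceil\frac K{p(1-p)^{n-1}}\Big\rceil\le n^{5/4}.$$
Let $X$ be uniform on $\{1,\dots,N\}$ and let $Y=0$. Draw independent sets $G_1,\dots,G_M$, each containing each point independently with probability $p$. The class is the list $\mathbf 1_{G_1},\dots,\mathbf 1_{G_M},0$.

The sample points are distinct with probability at least $e^{-n^{3/4}}$. Fix such a sample. The event $\Omega_0$ that every $G_j$ meets it has probability
$$\big(1-(1-p)^n\big)^M\ge e^{-2M(1-p)^n}\ge e^{-2K/p-2}.$$
Given $\Omega_0$, the sets remain independent. The law of each has density at most $2$ with respect to its original law.

Call $X_i$ *isolated* if some $G_j$ meets the sample exactly in $X_i$. Given $\Omega_0$, a sample point fails to be isolated with probability at most
$$\big(1-p(1-p)^{n-1}\big)^M\le e^{-K}.$$
By Markov's inequality, with conditional probability at least $3/4$, there are at least $(1-4e^{-K})n\ge m\varepsilon n$ isolated points.

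If the class shatters three points, then four distinct sets $G_j$ contain, respectively, this triple and its three pairs. The conditional probability of such a configuration is at most
$$2^4N^3M^4p^9\le Cn^{-1/4}(\ln n)^9\le1/4 .$$

Now average over the sample and the class. There is a fixed class of VC dimension at most $2$ for which, with probability at least $e^{-Cn/\ln n}$, every $G_j$ meets the sample and at least $m\varepsilon n$ sample points are isolated.

On this event, $\phi_n=0$ and $\widetilde R_n=0$. If the test sample contains an isolated point, then $\phi_{-T}=\mathbf 1_{G_j}$ for some $G_j$ that misses the training sample. This set must contain a test point, which is therefore misclassified.

By symmetry, the expected fraction of isolated points in the test sample is at least $m\varepsilon$. So the test sample contains one with probability at least $m\varepsilon$. Hence $\widehat R_{CV}\ge\varepsilon$. $\square$

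Propositions 4.1–4.4 together give the main theorem.

**Theorem 4.1 (Large deviations of cross-validation).** *Fix integers $V,m\ge1$ and numbers $\varepsilon\in(0,1)$, $A>1$, $\beta\in(0,1]$. The following hold uniformly over symmetric procedures with test size $m$.*

1. *If $m\varepsilon>V$, then $I_n\asymp n$ under each of $\mathcal H_{\rm Ber}$, $\mathcal H_{\rm Tsy}$ and $\mathcal H_{\rm real}$.*
2. *If $m\varepsilon<V$, then*
$$I_n(\mathcal H_{\rm Ber})\asymp\Big(\frac n{\ln n}\Big)^{\beta/2}\ln n,\qquad I_n(\mathcal H_{\rm Tsy})\asymp\Big(\frac n{\ln n}\Big)^{1/(3-\beta)}\ln n.$$
3. *If $m\varepsilon<1$ and $V\ge2$, then $I_n(\mathcal H_{\rm real})\asymp n/\ln n$.*

### 4.6 Discussion

#### Worst case versus a fixed distribution

The examples above depend on $n$. The rate $\sqrt{n\ln n}$ also occurs for a single learning problem, at all large sample sizes. Hence the alternative between exponential and polynomial rates, known for finite classes, fails for VC classes.

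**Proposition 4.5 (Fixed distribution).** *There are a class of VC dimension at most $2$ and a distribution satisfying Massart's condition with $A=2$, for which leave-one-out cross-validation satisfies*
$$-\ln\Pr\big(|\widehat R_{CV}-\widetilde R_n|\ge3/4\big)\asymp\sqrt{n\ln n}.$$

**Proof.** Let $\mathcal X=[0,1)\cup\{\star_j:j\ge6\}$. Give $\star_j$ mass $4\cdot2^{-j}$ and set $\eta(\star_j)=1/4$. Spread the remaining mass $7/8$ uniformly on $[0,1)$, with label $0$.

The class consists of $\phi^*=0$ and the indicators of $I\cup\{\star_j\}$, where $I$ is a dyadic interval of length $2^{-j}$. We call $j$ the level of such a classifier. A shattered set contains neither two cores nor three points of $[0,1)$. Nor can it contain $\star_j$ and two points of $[0,1)$, since these would have to lie both in the same interval of level $j$ and in different ones. So the VC dimension is at most $2$, and Proposition 4.3 bounds the probability from above.

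For the lower bound, choose $B=2^j\asymp\sqrt{n/\ln n}$. Prescribe the following counts:

- $r=\lfloor7n/(8B)\rfloor$ observations in each interval of level $j$;
- $\lceil10n/B\rceil$ observations equal to $(\star_j,1)$, and none equal to $(\star_j,0)$.

Treat all other outcomes as one cell. Then $n\chi^2\le Cn/B$, so the method of types gives these counts probability at least $e^{-C\sqrt{n\ln n}}$.

Given the counts, the labels at the other cores remain independent and satisfy $\mathbb E\,3^{2Y-1}=1$. At most $n$ cores are occupied. By Markov's inequality, ones outnumber zeros by $n/B$ at some other core with probability at most $n3^{-n/B}\le1/2$.

Suppose this does not happen. Each classifier of level $j$ makes at least $9n/B$ fewer errors than $\phi^*$, and every other classifier saves at most $n/B$. So level $j$ is selected, even after a deletion. Its members tie, so every observation in $[0,1)$ is misclassified when left out. Thus $\widehat R_{CV}\ge7/8-o(1)$, while $\widetilde R_n=1/32+o(1)$. $\square$

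#### Fixed versus arbitrary tie-breaking

The fixed order cannot be dropped from Propositions 4.3 and 4.4. The following checksum example is in the spirit of the adversarial rules of Kearns and Ron (1999) and Aden-Ali et al. (2023).

Let $X$ be uniform on $\mathbb Z/n^2\mathbb Z$ and let $Y=0$. The class consists of the zero classifier and the indicators of singletons. Given a training sample, output the indicator of $-\sum_iX_i$ if this point is absent from the sample, and output zero otherwise. This rule minimizes the empirical risk.

For $n\ge3$, the $n$ observations are distinct and sum to zero with probability at least $1/(2n^2)$. The leave-one-out estimate is then $1$, and the risk is at most $n^{-2}$.

#### Estimation curve and choice of the test size

Cornec describes transitions in the convergence rate on the basis of upper bounds, and warns that these bounds may be loose. Under $\mathcal H_{\rm Ber}$ and $\mathcal H_{\rm Tsy}$, Theorem 4.1 shows that the true worst-case probability has a transition, located at $m=V/\varepsilon$. Neither this location nor the order of the exponent distinguishes $k$-fold from leave-$m$-out cross-validation.

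The theorem concerns orders in $n$, and its constants are not optimized. It does not determine $I_n$ at the boundary $m\varepsilon=V$. In the realizable cases not covered by items 1 and 3, we obtain only $cn/\ln n\le I_n\le Cn$.

## 5. Appendices

### 5.1 Main notations

| Name | Notation | Definition |
|---|---|---|
| Generalization error | $\widetilde R_n$ | $R(\phi_n)$ |
| Training error | $\widehat R_n$ | $n^{-1}\sum_iL_i(\phi_n)$ |
| Cross-validation estimator | $\widehat R_{CV}$ | $\mathbb E_T\,m^{-1}\sum_{i\in T}L_i(\phi_{-T})$ |
| Excess risk | $\mathcal E(\phi)$ | $R(\phi)-R(\phi^*)$ |
| Distance to the optimum | $d(\phi)$ | $\Pr(\phi(X)\ne\phi^*(X))$ |

### 5.2 Proofs

Besides Sauer's lemma and the inequalities of Hoeffding, Azuma and McDiarmid, we use two classical results.

**Method of types** (Cover and Thomas, 2006, Theorem 11.1.4). Let $P$ be a distribution on $K$ outcomes, and let $Q$ be a possible empirical distribution of $n$ draws. The empirical distribution $P_n$ satisfies
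$$\Pr(P_n=Q)\ge(n+1)^{-K}e^{-n\,\mathrm{KL}(Q,P)}\ge(n+1)^{-K}e^{-n\chi^2(Q,P)},\tag{7}$$
where $\chi^2(Q,P)=\sum_z(Q(z)-P(z))^2/P(z)$.

**Relative deviations** (Vapnik and Chervonenkis; see Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). Consider a countable family of sets of VC dimension at most $V$, and let $\tau>0$. With probability at least $1-8(2n+1)^Ve^{-n\tau/4}$, every set $G$ of the family satisfies $P(G)-P_n(G)\le\sqrt{\tau P(G)}$ and $P_n(G)-P(G)\le\sqrt{\tau P_n(G)}$. Consequently,
$$|P_n(G)-P(G)|\le\sqrt{\tau P(G)}+\tau.\tag{8}$$

The sets $\{\phi\ne\phi^*\}$, for $\phi\in\mathcal C$, have VC dimension at most $V$. So do their intersections with any fixed set.

#### 5.2.1 Proof of Lemma 4.1

Split $\{\phi(x)\ne\phi^*(x)\}$ into the part where $y=\phi^*(x)$ and the part where $y\ne\phi^*(x)$. The difference of their probabilities is $\mathcal E(\phi)$. Apply (8) to both families. The failure probability is at most $16(2n+1)^Ve^{-n\tau/4}\le e^{-n\tau/5}$.

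If $\phi=\phi_{-J}$ with $|J|\le m$, then $\widehat R_n(\phi)-\widehat R_n(\phi^*)\le m/n\le\tau$. Using (1), we obtain
$$\mathcal E(\phi)\le2\sqrt{A\tau\,\mathcal E(\phi)^\beta}+3\tau .$$
Hence $\mathcal E(\phi)\le\max\{(16A\tau)^{1/(2-\beta)},6\tau\}\le16A\tau^{1/(2-\beta)}$. $\square$

#### 5.2.2 Proof of Lemma 4.2

We use the box argument of Erdős (1964). Put $D=V+1$. Call a $D$-tuple of points *covered* if it lies in some set $\{\phi\ne\phi^*\}$ with $d(\phi)\le\rho$. In that case, assign to it the first such set. Let $q$ be the probability that $(X_1,\dots,X_D)$ is covered.

Draw independent copies $X_i^0,X_i^1$ of $X$, for $i\le D$. For $e\in\{0,1\}^D$, write $X^e=(X_i^{e_i})_{i\le D}$. Applying the Cauchy–Schwarz inequality once in each coordinate shows that all $2^D$ tuples $X^e$ are covered with probability at least $q^{2^D}$.

The set assigned to $X^e$ is independent of the points $X_i^{1-e_i}$. So, except with probability $D2^D\rho$, no assigned set contains any of these opposite points.

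If both events occur, the set assigned to $X^e$ contains $X_i^1$ exactly when $e_i=1$. Then $V+1$ points are shattered, which is impossible. Hence $q^{2^D}\le D2^D\rho$, and
$$\mathbb E\Psi_\rho\le V+m\binom mD\big(D2^D\rho\big)^{2^{-D}}.$$
It remains to take $\rho$ small. $\square$

#### 5.2.3 Proof of Lemma 4.3

*First step: a counting inequality.* For $U\subset\{1,\dots,N\}$ and $\omega\in\mathcal A$, consider the subcube of points that agree with $\omega$ outside $U$. Let $\pi_U(\omega)$ be the fraction of this subcube that lies in $\mathcal A$.

Each subcube meeting $\mathcal A$ contributes exactly $2^{|U|}$ to $\sum_{\omega\in\mathcal A}1/\pi_U(\omega)$. This sum is therefore at most $2^N$. Now let $U$ contain each coordinate independently with probability $u$. Averaging over $U$ gives, for every $K>0$,
$$\Pr\big\{\omega\in\mathcal A:\ \mathbb E_U[1/\pi_U(\omega)]\ge K\big\}\le1/K.\tag{9}$$
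This plays the role of Kraft's inequality in the argument of Paturi, Pudlák and Zane.

For each $\omega\in\mathcal A(s)$, fix a set $F$ of $s$ sensitive coordinates. For each $i\in F$, fix an inequality that fails when $i$ is flipped. Its coefficients lie in $\{-1,0,1\}$ and its threshold is an integer, so it holds with equality at $\omega$. Let $S_i$ be its support, which contains $i$.

For $h\ge1$, call $\omega$ *$h$-thin* if there is a set $H$ of coordinates such that
$$|H|\le s/64,\qquad|S_i\setminus H|\le h\ \text{ for at least }s/2\text{ indices }i\in F.$$

*Second step: thin points.* We prove that
$$\Pr(\omega\in\mathcal A(s)\text{ and }\omega\text{ is }h\text{-thin})\le e^{-s/(40h)}.\tag{10}$$
Take $u=1/(2h)$. Let $\xi$ count the indices $i\in F$ with $S_i\cap U=\{i\}$. Every point of $\mathcal A$ in the subcube agrees with $\omega$ at these coordinates, so $1/\pi_U(\omega)\ge2^\xi$.

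At least $s/4$ indices $i\in F\setminus H$ satisfy $|S_i\setminus H|\le h$. Given $U\cap H=\emptyset$, each is counted by $\xi$ with probability at least $u(1-uh)=u/2$. Moreover, $\Pr(U\cap H=\emptyset)\ge e^{-2u|H|}\ge e^{-us/32}$. By Jensen's inequality,
$$\mathbb E_U2^\xi\ge e^{-us/32}\,2^{us/8}\ge e^{us/20}.$$
Now (9) gives (10).

*Third step: proof of (b).* Take $h=2\log_2(2M(N+1))$, and suppose that $\omega\in\mathcal A(s)$ is not $h$-thin. Start with $H=\emptyset$. As long as $|H|\le s/64$, some $S_i$ has more than $h$ elements outside $H$, and we add it to $H$.

The process ends with $j\ge1$ inequalities whose supports have a union $H$ of size greater than $\max(s/64,jh)$. Each holds with equality, so $\omega$ has at most $j$ ones in $H$. For a given list of inequalities with such a union, this has probability at most
$$(N+1)^j2^{-|H|}\le(N+1)^j\,2^{-jh/2}\,2^{-s/128}.$$
Summing over the at most $M^j$ lists and over $j\ge1$ gives at most $2^{-s/128}$. Together with (10), this proves (b).

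For (a), we take $w_0$ large and set
$$h=w^{7/8},\qquad\ell=\lceil h/4\rceil,\qquad k=\Big\lceil\frac s{1024w}\Big\rceil,\qquad u=w^{-3/4},\qquad q=\Big\lfloor\frac{w^{1/16}}{32}\Big\rfloor.$$
We write $\sigma_i=2\omega_i-1$.

*Fourth step: inequalities with private coordinates.* Suppose that $\omega\in\mathcal A(s)$ is not $h$-thin. Let $H$ consist of the coordinates that belong to $S_i$ for more than $64w$ indices $i\in F$. Since $\sum_{i\in F}|S_i|\le sw$, we have $|H|\le s/64$. Thus more than $s/2$ indices satisfy $|S_i\setminus H|>h$.

Select each of these indices independently with probability $1/(256w)$. Call a coordinate of a selected $S_i$ *private* if it lies in $S_{i'}$ for no other selected index $i'$.

Given that $i$ is selected, each element of $S_i\setminus H$ fails to be private with probability at most $1/4$. By Markov's inequality, $S_i$ has at least $h/2$ private coordinates with probability at least $1/2$. The expected number of selected indices with this property is at least $s/(1024w)$, so some selection has at least $k$ of them.

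Call the corresponding coefficient vectors $a^1,\dots,a^k$. Among the private coordinates of $a^j$, at least $\ell$ give the same value to $a^j_i\sigma_i$. We thus obtain disjoint sets $D_1,\dots,D_k$ of size $\ell$, and signs $\zeta_j$, such that
$$a_i^j\sigma_i=\zeta_j\quad\text{and}\quad a_i^{j'}=0\qquad(i\in D_j,\ j'\ne j).\tag{11}$$

*Fifth step: a family of lower bounds for $1/\pi_U$.* Let $\Lambda=\{\operatorname{artanh}(t/(2q)):t=1,\dots,q\}$. For $\lambda\in\Lambda^k$, put
$$v=\sum_{j=1}^k\lambda_ja^j,\qquad\theta_i=\sigma_i\tanh v_i .$$
Give each point $\omega'$ of the subcube the probability $\prod_{i\in U}e^{v_i\sigma'_i}/(2\cosh v_i)$, where $\sigma'_i=2\omega'_i-1$.

The $k$ inequalities hold with equality at $\omega$. Hence $\langle v,\omega'\rangle\ge\langle v,\omega\rangle$ for all $\omega'\in\mathcal A$. So each of the $2^{|U|}\pi_U(\omega)$ points of $\mathcal A$ in the subcube is at least as likely as $\omega$, whose probability is $2^{-|U|}\prod_{i\in U}(1+\theta_i)$. It follows that
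$$\frac1{\pi_U(\omega)}\ge\prod_{i\in U}(1+\theta_i)\qquad\text{for every }U\text{ and every }\lambda.\tag{12}$$

Call a point of the cube *irregular* if $\sum_i\sigma_i\tanh v_i<-k/u$ for some $k$-tuple of the coefficient vectors and some $\lambda\in\Lambda^k$. For a fixed tuple and a fixed $\lambda$, this is a sum of independent signs with at most $kw$ nonzero coefficients, each bounded by $1$. Hoeffding's inequality and the assumption $\ln M\le w^{1/4}$ give
$$\Pr(\omega\text{ is irregular})\le(Mq)^ke^{-k\sqrt w/2}\le e^{-k\sqrt w/4}.\tag{13}$$

Suppose from now on that $\omega$ is not irregular. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, every $\lambda$ satisfies
$$Z_\lambda:=\prod_{i=1}^N(1+u\theta_i)\ge e^{-k-u^2kw}\ge e^{-2k}.\tag{14}$$

*Sixth step: adding the lower bounds.* We show that different values of $\lambda$ contribute on disjoint events. This is the usual way of counting distinguishable distributions in universal coding (Rissanen, 1984).

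Let $Q_\lambda$ be the law of a random set that contains each $i$ independently with probability $\psi(\theta_i)$, where
$$\psi(\theta)=\frac{u(1+\theta)}{1+u\theta}.$$
For every set $U_0$,
$$\Pr(U=U_0)\prod_{i\in U_0}(1+\theta_i)=Z_\lambda\,Q_\lambda(U_0).\tag{15}$$

By (11), $\theta_i=\zeta_j\tanh\lambda_j$ on $D_j$. Under $Q_\lambda$, the counts $|U\cap D_j|$ are therefore independent binomial variables. Their means are $\mu_j(\lambda_j)=\ell\,\psi(\zeta_j\tanh\lambda_j)$, and their variances are at most $2\ell u$.

We have $\psi'\ge u/2$ on $[-1/2,1/2]$. So distinct values of $\lambda_j$ give means at least $\ell u/(4q)$ apart. Consequently, the events
$$G_\lambda=\Big\{U:\ \big||U\cap D_j|-\mu_j(\lambda_j)\big|<\frac{\ell u}{8q}\ \text{ for all }j\Big\},\qquad\lambda\in\Lambda^k,$$
are disjoint.

By Chebyshev's inequality, each of the $k$ conditions fails under $Q_\lambda$ with probability at most $128q^2/(\ell u)\le1/2$. Hence $Q_\lambda(G_\lambda)\ge2^{-k}$. Applying (12) on each $G_\lambda$, and then (14) and (15), we obtain
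$$\mathbb E_U\frac1{\pi_U(\omega)}\ge\sum_{\lambda\in\Lambda^k}Z_\lambda Q_\lambda(G_\lambda)\ge\Big(\frac q{2e^2}\Big)^k\ge w^{k/20}.$$

By (9), the points of $\mathcal A(s)$ that are neither thin nor irregular have probability at most $w^{-k/20}$. Adding (10) and (13) gives
$$\Pr(\mathcal A(s))\le e^{-s/(40w^{7/8})}+e^{-k\sqrt w/4}+w^{-k/20}\le3\,w^{-s/(20480\,w)}.\qquad\square$$

#### 5.2.4 Proof of Lemma 4.4

Let $\mathcal U$ be the family of $m$-sets $J$ with $\phi_{-J}\ne\phi_n$, and let $\Delta=|\mathcal U|/\binom nm$. By symmetry of the procedure,
$$\widehat R_{CV}-\widehat R_n=\mathbb E_T\frac1m\sum_{i\in T}\big(L_i(\phi_{-T})-L_i(\phi_n)\big)\le\Pr\nolimits_T(T\in\mathcal U).$$

We first bound $\Delta$. Delete $m$ uniformly chosen observations, one at a time. If the selected classifier changes, then some deleted observation was pivotal when it was deleted.

Thus $\Delta\le t/2$, unless some subsample of size $n-j$, with $j<m$, has at least $t(n-j)/(2m)$ pivotal observations. A union bound over these subsamples shows that $\Pr(\Delta>t/2)$ is at most the sum in the lemma.

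Now let $\Pi$ be an independent uniform permutation, and put $g(\Pi)=\Pr_T(\Pi(T)\in\mathcal U)$. The observations are exchangeable, and the learning rule ignores their order. So $(g(\Pi),\Delta)$ has the same law as $(\Pr_T(T\in\mathcal U),\Delta)$.

Given the data, $g(\Pi)$ has mean $\Delta$. Exchanging two values of $\Pi$ changes $g$ by at most $2m/n$, since each index lies in $T$ with probability $m/n$. The martingale obtained by revealing $\Pi(1),\dots,\Pi(n)$ therefore has increments bounded by $2m/n$. Azuma's inequality gives
$$\Pr\big(g(\Pi)\ge\Delta+t/2\big)\le e^{-nt^2/(32m^2)}.\qquad\square$$
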